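# The Exact Constant of the Logarithmic Delay-Power Tradeoff in Networks with Finitely Many Transmission Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the minimum average delay $D^*(\delta)$ grows when the power budget exceeds the least possible average power by a small amount $\delta$. The system is any multi-user or multi-hop network with finitely many transmission choices and unlimited buffers, driven by a finite irreducible Markov chain. We assume that the load is strictly supportable and that sending fewer packets never costs more power. Such a system is either regular or critical, and it is regular for all stationary distributions outside finitely many hyperplanes. For regular systems we prove that $D^*(\delta)=\Gamma\ln(1/\delta)+O(\ln\ln(1/\delta))$, where $\Gamma\ge0$ is the value of an explicit finite linear program. The converse covers all causal policies. A two-user example shows that the order of the remainder cannot be improved. For critical systems we prove that $D^*(\delta)=\Theta(1/\delta)$, and we find the exact constant when the optimal Lagrange multipliers form a bounded segment.

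**Index Terms:** Delay-power tradeoff, adaptive transmission, queueing networks, Markov decision process, Lundberg exponent, linear programming.

## I. Introduction

A transmitter saves power by holding packets until they can be sent cheaply. Practical transmitters choose among finitely many modulation and coding schemes. For them, a basic design question is how much delay must be accepted to bring the power close to its minimum.

Chen, Chen, Lee and Shroff [1] studied one link with Bernoulli batch arrivals and finitely many rates. They showed that the optimal tradeoff curve is piecewise linear and is attained by threshold-based policies. Extensions to general arrivals, Markov arrivals and fading appear in [2], [3]. These works compute the curve vertex by vertex and give no formula for its steep low-power end. In a network, such a computation also faces a state space that is exponential in the number of queues.

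The growth of the delay at excess power $\delta$ has been investigated in [4]–[9]. With a continuum of rates and strictly convex power, Berry and Gallager [4] proved a lower bound of order $1/\sqrt\delta$. Neely obtained delay $O(1/\delta)$ in general networks [5], and $O(\ln(1/\delta))$ in downlinks whose minimum power is locally linear in the arrival rates [6]. For general networks with finitely many actions and a unique Lagrange multiplier, delay $O(\ln^2(1/\delta))$ is achieved in [7], [8] for all but a small fraction of the packets. Closest to our converse is the work of Vineeth and Mukherji [9], who proved lower bounds of orders $\ln(1/\delta)$ and $1/\delta$ for monotone policies on one link. However, these results concern orders of growth. In the logarithmic regime, the missing constant determines the *exponent* at which excess power decays with delay. To our knowledge it has not been identified for networks.

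In this paper we find that constant. Under the assumptions in the abstract, we prove the following.

1. In a regular system the optimal delay is $\Gamma\ln(1/\delta)+O(\ln\ln(1/\delta))$, and it is bounded if $\Gamma=0$ (Theorem 1). Computing $\Gamma$ involves no queue states.
2. The term $\ln\ln(1/\delta)$ can be unavoidable, already with two queues (Theorem 2).
3. In every other system the delay has order $1/\delta$. The constant is explicit if the optimal multipliers form a bounded segment (Theorem 3).

For the link of [1], these results give closed forms at every arrival probability in $(0,1)$.

Several ingredients come from earlier work. Exponential potentials around a backlog of logarithmic size are used in [6], and virtual queues with place-holder packets in [7]. Optimal exponents for the related problem of queue overflow are found in [10], [11]. The constant in Theorem 3 is the one suggested by regulated Brownian motion [12]. The main new step is a scheduling rule that protects all relevant linear combinations of the queues at once, each with essentially its own best exponent.

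Section II gives the model and two reductions. Sections III and IV treat regular and critical systems. Section V specializes the results to one link, and Section VI concludes.

## II. System Model

There are $K$ queues with unlimited buffers, initially empty. Traffic and channels are described by an irreducible Markov chain $i[n]$ on a finite set $\mathcal I$, with known transition matrix $\Lambda$ and stationary distribution $\pi$. A *cycle* is a closed path of transitions that have positive probability.

In timeslot $n$ the scheduler observes $i=i[n]$, and $a_{i,k}$ packets join queue $k$. The scheduler then picks an action $s$ from a finite nonempty set $\mathcal S_i$, at power $P_i(s)\ge0$. An action is a nonnegative integer matrix. Its entry $s_{kl}$ counts the packets moved from queue $k$ to queue $l$, where $l=0$ means delivery. The backlog vector evolves as
$$x[n]=x[n-1]+\xi(i[n],s[n]),\qquad \xi_k(i,s)=a_{i,k}-\sum_l s_{kl}+\sum_l s_{lk},$$
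subject to the underflow constraint $\sum_l s_{kl}\le x_k[n-1]+a_{i,k}$. We assume the following throughout.

- **(A1)** If $s\in\mathcal S_i$ and $0\le s'\le s$ is an integer matrix, then $s'\in\mathcal S_i$ and $P_i(s')\le P_i(s)$.
- **(A2)** Some randomized choice of $s$, depending only on $i$, makes the stationary mean of every coordinate of $\xi$ negative.

The power need not be convex, and the sets $\mathcal S_i$ may encode interference and routing constraints.

For a process $X[n]$, write $\langle X\rangle_N=\frac1N\sum_{n=1}^N\mathrm E X[n]$ and $\langle X\rangle=\limsup_N\langle X\rangle_N$. A policy may be randomized and may use the whole past. Its power is $P=\langle P_i(s)\rangle$ and its delay is $D=\langle d\cdot x\rangle$, where $d$ is a fixed vector of positive weights. When each $d_k$ is the reciprocal of the total arrival rate, $D$ is the average waiting time by Little's law. With $P_{\min}$ defined in (2) below, our object of study is
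$$D^*(\delta)=\inf\{D:\ P\le P_{\min}+\delta\}.$$

The letters $c$ and $C$ denote positive constants that depend only on the system and may change from line to line. We write $|\cdot|$ for the $\ell_1$ norm, $w^\pm$ for positive and negative parts, and $\mathbf e_k$ for unit vectors. Fix a positive integer $G$ that bounds $a_{i,k}+\sum_ls_{kl}+\sum_ls_{lk}$.

### A. Reduction to Virtual Queues

By (A1), any scheduled action can be *truncated*: each queue sends as many of its scheduled packets as it holds. Truncation does not raise the power. With $\xi$ the increment of the scheduled action, it gives
$$x[n]\le\max\{x[n-1]+\xi,\ G\mathbf 1\}.\tag{1}$$

A *virtual scheme* chooses actions causally and ignores the underflow constraint. Its backlog $\tilde x[n]=\tilde x[n-1]+\xi(i[n],s[n])$ starts at any fixed real vector $\tilde x[0]\ge0$. Let $I[n]$ indicate that $\tilde x[n-1]$ has a negative coordinate.

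**Lemma 1.** A policy with finite delay exists. Moreover, for every virtual scheme with average power $\tilde P$ there is a policy with
$$P\le\tilde P+C\langle I\rangle,\qquad D\le\langle d\cdot\tilde x^+\rangle+C\langle I\,|\tilde x^+|\rangle+C .$$

*Proof:* See Appendix A. ∎

### B. Reduction to Efficient Actions

Since increments are bounded, a policy with finite delay has $\mathrm E|x[N]|=O(\sqrt N)$. The limit points of its state-action frequencies are therefore feasible for
$$P_{\min}=\min\Big\{\sum_{i,s}f_{i,s}P_i(s):\ f\ge0,\ \sum_sf_{i,s}=\pi_i,\ \sum_{i,s}f_{i,s}\xi(i,s)=0\Big\}.\tag{2}$$
The dual problem maximizes $\sum_i\pi_ig_i(y)$, where $g_i(y)=\min_s\{P_i(s)+y\cdot\xi(i,s)\}$. Let $\mathcal Y$ be its set of optimal multipliers. For $y\in\mathcal Y$ put
$$r_y(i,s)=P_i(s)+y\cdot\xi(i,s)-g_i(y)\ge0 .$$
Summing over timeslots shows that the average power equals
$$P_{\min}+\langle r_y\rangle\tag{3}$$
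for every policy or virtual scheme whose backlog has expected norm $o(N)$.

Call $s$ *efficient* in state $i$ if some optimal solution of (2) has $f_{i,s}>0$, and let $\mathcal E_i$ be the set of these actions. By strict complementarity [13], there are optimal $f^*$ and $y^*$ such that
$$s\in\mathcal E_i\iff f^*_{i,s}>0\iff r_{y^*}(i,s)=0 .$$
Hence a policy with finite delay and $P\le P_{\min}+\delta$ satisfies
$$\langle\mathbb 1\{s\notin\mathcal E_i\}\rangle\le C\delta.\tag{4}$$

For $w\in\mathbb R^K$ define
$$h_i(w)=\max_{s\in\mathcal E_i}w\cdot\xi(i,s),\qquad \bar h(w)=\sum_i\pi_ih_i(w).$$
Thus $h_i(w)$ is the largest increment of $w\cdot x$ that wastes no power. The system is **regular** if, for every $w$ with $\bar h(w)=0$, the numbers $h_i(w)$ sum to zero around every cycle. Otherwise it is **critical**.

**Lemma 2.**

1) We have $\bar h(w)\ge0$, with equality exactly when $w\cdot\xi(i,\cdot)$ is constant on every $\mathcal E_i$. In that case, for small $\epsilon>0$, we have $y^*+\epsilon w\in\mathcal Y$ and $g_i(y^*+\epsilon w)=g_i(y^*)+\epsilon h_i(w)$. In particular, a system with a unique multiplier is regular.

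2) Given the increments $\xi$, there are finitely many hyperplanes through the origin such that the system is regular whenever $\pi$ lies on none of them.

*Proof:* 1) We have $\bar h(w)=\sum_{i,s}f^*_{i,s}\,(h_i(w)-w\cdot\xi(i,s))$, which gives the first claim. For small $\epsilon$, the minimum defining $g_i(y^*+\epsilon w)$ is attained in $\mathcal E_i$, which gives the rest.

2) There are finitely many possible families $(\mathcal E_i)$. For each family that admits one, fix a vector $w$ such that $w\cdot\xi(i,\cdot)$ equals a constant $\zeta_i$ on each $\mathcal E_i$, with $\zeta\ne0$. The family of a critical system admits such a vector, and then $\sum_i\pi_i\zeta_i=0$ by part 1. ∎

## III. The Optimal Tradeoff of Regular Systems

Let $\rho(w)$ be the spectral radius of the matrix with entries $\Lambda(i,i')e^{-h_{i'}(w)}$. The function $t\mapsto\ln\rho(tw)$ is convex on $[0,\infty)$ [14]. It vanishes at $0$ and has right derivative $-\bar h(w)$ there. Define the Lundberg exponent
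$$\theta(w)=\sup\{t\ge0:\rho(tw)\le1\}.$$
If no cycle has a negative sum of $h_i(w)$, then sums along paths are bounded below, so $\theta(w)=\infty$. In a regular system we therefore have $\theta(w)\in(0,\infty]$ for every $w$.

Cut $\mathbb R^K$ by the coordinate hyperplanes and by the hyperplanes orthogonal to the nonzero vectors $\xi(i,s)-\xi(i,s')$ with $s,s'\in\mathcal E_i$. This gives finitely many pointed polyhedral cones, and every $h_i$ is linear on each of them. Let $\mathcal V$ be the set of generators of their extreme rays, normalized by $|v|=1$. Let $\mathcal V_+=\{v\in\mathcal V:v\ge0\}$, and define
$$\Gamma=\min\Big\{d\cdot z:\ v\cdot z\ge\frac1{\theta(v)}\ \text{ for all }v\in\mathcal V_+\Big\}.\tag{5}$$
Every $\mathbf e_k$ belongs to $\mathcal V_+$, so feasible vectors $z$ are nonnegative.

**Theorem 1.** In a regular system satisfying (A1) and (A2), for all small $\delta>0$,
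$$\Gamma\ln\frac1\delta-C\ \le\ D^*(\delta)\ \le\ \Gamma\ln\frac1\delta+C\ln\ln\frac1\delta .$$
If $\Gamma=0$, then $D^*(\delta)\le C$.

The next two subsections prove the theorem.

### A. A Lower Bound for All Policies

**Lemma 3.** Let $F(x,i)$ be positive and bounded on the integer vectors $x\ge-G\mathbf 1$. Suppose that for all $x\ge0$ and all $i$:

(a) $\sum_{i'}\Lambda(i,i')\min_{s\in\mathcal E_{i'}}F(x+\xi(i',s),i')\ge F(x,i)$.

(b) There is a path from $i$, of positive probability and of a fixed length $N$, along which any efficient actions at least double $F$.

Then every policy with finite delay and $P\le P_{\min}+\delta$ satisfies $\langle\mathbb 1\{F\ge t\}\rangle\le C\delta/t$ for all $t>0$. Here $C$ may depend on $F$ and $N$.

*Proof:* We may assume $t\le\sup F$. Write $F_n=F(x[n],i[n])$, and let $\mathrm E_n$ denote expectation given the history through timeslot $n$. Let $q_n$ be the conditional expected number of inefficient actions in the next $N$ timeslots. By (a), (b) and the boundedness of $F$,
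$$\mathrm E_nF_{n+N}\ge F_n-Cq_n,\qquad \mathrm E_n\mathbb 1\{F_{n+N}\ge2F_n\}\ge c-q_n .$$
Define $\psi(F)=F-t-t\ln(F/t)$ for $F\ge t$, and $\psi(F)=0$ otherwise. This function is convex, $0\le\psi'\le1$, and
$$\psi(\hat F)\ge\psi(F)+\psi'(F)(\hat F-F)+t(1-\ln2)\,\mathbb 1\{F\ge t,\ \hat F\ge2F\}.$$
Consequently
$$\mathrm E\psi(F_{n+N})-\mathrm E\psi(F_n)\ge ct\Pr\{F_n\ge t\}-C\,\mathrm Eq_n .$$
Average over $n$. The left side telescopes, and $\langle q\rangle\le C\delta$ by (4). ∎

Take $v\in\mathcal V_+$ with $\theta=\theta(v)<\infty$, so that $\rho(\theta v)=1$. Let $\phi>0$ be the corresponding right Perron vector, and put $F(x,i)=\phi(i)e^{-\theta v\cdot x}$. The eigenvector equation gives (a). Some cycle has a negative sum of $h_i(v)$, and moving to that cycle and following it gives (b).

Lemma 3 yields $\langle\mathbb 1\{v\cdot x\le j\}\rangle\le C\delta e^{\theta j}$. The sum of these bounds over the integers $1\le j\le\theta^{-1}\ln(1/\delta)$ is at most $C$. Therefore
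$$\liminf_N\langle v\cdot x\rangle_N\ge\frac{\ln(1/\delta)}{\theta(v)}-C.\tag{6}$$
This also holds trivially when $\theta(v)=\infty$. By duality in (5), there are $\mu_v\ge0$ with $d=\sum_v\mu_vv$ and $\Gamma=\sum_v\mu_v/\theta(v)$. Adding the inequalities (6) with weights $\mu_v$ proves the lower bound in Theorem 1.

### B. A Policy That Attains the Bound

Different directions $v$ may call for different actions. We construct a rule under which a direction is served suboptimally only when its share of an exponential potential is negligible. Part I chooses the exponents, Part II defines the rule, Part III bounds the potential, and Part IV derives the power and delay.

**Part I. The exponents**

Fix an optimal $z$ in (5) and a parameter $L\ge2$. Choose $\beta>0$, independent of $L$, so that $\beta|v^-|\ge1/\theta(v)+1$ for all $v\in\mathcal V\setminus\mathcal V_+$. Define
$$\nu(w)=\sum_k\Big(z_k+\frac1L\Big)w_k^++\beta|w^-|,\qquad \Pi=\{w:\nu(w)\le1\}.$$
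The set $\Pi$ is the polytope with vertices $\mathbf e_k/(z_k+1/L)$ and $-\mathbf e_k/\beta$. For $v\in\mathcal V$ put $t_v=1/\nu(v)$ and $w_v=t_vv$. Then $t_v\ge c$, and
$$\frac1{t_v}\ge\frac1{\theta(v)}+\begin{cases}1/L,&v\in\mathcal V_+,\\ 1,&v\notin\mathcal V_+.\end{cases}\tag{7}$$

Let $\mathcal V^\circ=\{v\in\mathcal V:\bar h(v)>0\}$. We claim that
$$\rho(w_v)\le1-\eta\quad\text{for all }v\in\mathcal V^\circ,\tag{8}$$
with $\eta=c/L$ in general and $\eta=c$ if $\Gamma=0$. We take $\eta\le1/2$.

To see this, let $\ell(t)=\ln\rho(tv)$. Fix a small $t_0>0$, independent of $L$, with $t_0<t_v$ and $\ell(t_0)<0$. If $\theta(v)=\infty$, then $\ell$ is convex and bounded above, so $\ell(t_v)\le\ell(t_0)$. Otherwise convexity gives
$$\ell(t_v)\le\ell(t_0)\,\frac{\theta(v)-t_v}{\theta(v)-t_0}.$$
By (7), the numerator is at least $c/L$, and it is at least $c$ if $v\notin\mathcal V_+$. If $\Gamma=0$, then $z=0$, so $\theta=\infty$ on $\mathcal V_+$. This proves (8).

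For $v\in\mathcal V^\circ$ let $\phi_v$ be the right Perron vector at $w_v$, scaled to have minimum $1$. Whenever $\Lambda(i,i')>0$, the eigenvector equation gives $\phi_v(i')\le\phi_v(i)e^{Gt_v}/\Lambda(i,i')$. Irreducibility and $t_v\ge c$ then imply
$$1\le\phi_v(i)\le e^{Ct_v}.\tag{9}$$

**Part II. The scheduling rule**

Let $M=C_1\ln(1/\eta)$, where $C_1$ is a sufficiently large constant. Put $R_0=G|\mathcal I|$ and $R=GM+R_0$. Start the virtual backlog at $\tilde x[0]=Lz+(R+1)\mathbf 1$, and write $\Delta=\tilde x-\tilde x[0]$.

Before each timeslot, choose distributions $p_i$ on the sets $\mathcal E_i$ and a vector $o\in[-R_0,R_0]^K$ to minimize
$$\max_{w\in\Pi}\ -w\cdot\Big(\Delta+o+M\sum_{i,s}\pi_i\,p_i(s)\,\xi(i,s)\Big).\tag{10}$$
This is a linear program that plans $M$ timeslots ahead. When the state $i$ is revealed, take an action $s_i$ with the largest weight $p_i(s)$.

Define
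$$J_\Delta(w)=-w\cdot\Delta-M\bar h(w)-R_0|w|,\qquad J^*_\Delta=\max_{w\in\Pi}J_\Delta(w).$$
By the minimax theorem, the minimum of (10) equals $J^*_\Delta$. Hence the chosen distributions satisfy, for every $w\in\Pi$,
$$J_\Delta(w)\le J^*_\Delta-M\sum_{i,s}\pi_i\,p_i(s)\,\big(h_i(w)-w\cdot\xi(i,s)\big).$$
All terms of this sum are nonnegative, $p_i(s_i)\ge1/|\mathcal E_i|$, and $\mathcal V$ is finite. Therefore, for every $v\in\mathcal V$ and every $i$,
$$v\cdot\xi(i,s_i)<h_i(v)\quad\Longrightarrow\quad J_\Delta(w_v)\le J^*_\Delta-cMt_v.\tag{11}$$

**Part III. The potential**

Let
$$\Psi(\Delta,i)=\sum_{v\in\mathcal V^\circ}\phi_v(i)\,e^{J_\Delta(w_v)} .$$
Both $\nu$ and $J_\Delta$ are linear on each of our cones. Thus $J^*_\Delta$ is attained at $0$ or at some $w_v$.

Consider $v\notin\mathcal V^\circ$. By Lemma 2, $v\cdot\Delta$ is the sum of $h_i(v)$ along the path of the chain. Cycles contribute zero by regularity, so $|v\cdot\Delta|\le R_0$ and $J_\Delta(w_v)\le0$. Together with (9), this gives
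$$e^{J^*_\Delta}\le1+\Psi(\Delta,i).\tag{12}$$

After a transition to $i'$, the term of $\Psi$ indexed by $v$ becomes
$$\phi_v(i')\exp\big(J_\Delta(w_v)-w_v\cdot\xi(i',s_{i'})\big).$$
If $s_{i'}$ attains $h_{i'}(v)$, this equals $\phi_v(i')e^{-h_{i'}(w_v)}e^{J_\Delta(w_v)}$. Otherwise (9), (11) and (12) bound it by
$$e^{-(cM-C)t_v}(1+\Psi)\le\frac{\eta}{2|\mathcal V|}(1+\Psi),$$
provided $C_1$ is large. In both cases the term is at most the sum of these two expressions. Averaging over $i'$ and using (8), we obtain
$$\mathrm E_n\Psi[n+1]\le(1-\eta)\Psi[n]+\frac\eta2\,(1+\Psi[n]).$$
Initially each term is at most $e^{(C-M\bar h(v))t_v}$, so $\Psi[0]\le1$ for large $C_1$. By induction $\mathrm E\Psi[n]\le1$ for all $n$.

**Part IV. Power and delay**

Since $J_\Delta(w)\ge-w\cdot\Delta-R|w|$, applying (12) at the vertices of $\Pi$ gives
$$\mathrm E\exp\Big(\frac{-\Delta_k[n]-R}{z_k+1/L}\Big)\le2,\qquad \mathrm E\exp\Big(\frac{\Delta_k[n]-R}{\beta}\Big)\le2 .$$
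The first inequality implies $\Pr\{\tilde x_k[n]<0\}\le2e^{-L}$. The second implies
$$\mathrm E\,\tilde x_k^+[n]\le Lz_k+2R+C,\qquad \mathrm E(\tilde x_k^+[n])^2\le CL^2 .$$
Together they show that $\mathrm E|\tilde x[n]|$ is bounded in $n$. All actions are efficient, so $\tilde P=P_{\min}$ by (3).

Lemma 1 and the Cauchy–Schwarz inequality now give a policy with
$$P\le P_{\min}+Ce^{-L},\qquad D\le\Gamma L+CM+C .$$
Take $L=\ln(C/\delta)$. Then $M=O(\ln L)$, and $M=O(1)$ if $\Gamma=0$. This completes the proof of Theorem 1. ∎

### C. The Remainder Is Necessary

Consider two queues with $d=(1,1)$, driven by four states drawn independently in each timeslot. Idling is always allowed and costs nothing.

| State | Probability | Arrivals | Allowed transmissions | Power per packet |
|---|---|---|---|---|
| 0 | 4/7 | one to each queue | at most one from each queue | 2 |
| 1 | 1/7 | none | one from queue 1 | 1 |
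| 2 | 1/7 | none | one from queue 2 | 1 |
| 3 | 1/7 | none | one in total, from either queue | 1 |

**Theorem 2.** This system is regular with $\Gamma=1/\ln2$, and for small $\delta$,
$$D^*(\delta)\ge\log_2\frac1\delta+\log_2\log_2\frac1\delta-C .$$

*Proof:* See Appendix B. ∎

## IV. The Optimal Tradeoff of Critical Systems

Let $\zeta$ be a function on $\mathcal I$ with stationary mean zero. A solution of the Poisson equation $\chi-\Lambda\chi=\Lambda\zeta$ makes
$$\mu[n]=\zeta_{i[n]}+\chi_{i[n]}-\chi_{i[n-1]}\tag{13}$$
a martingale difference. Its stationary second moment is the *asymptotic variance* of $\zeta$. This variance is positive if $\zeta$ has a nonzero sum around some cycle.

For distinct $y^0,y^1\in\mathcal Y$, put $u=y^1-y^0$ and $\zeta_i=g_i(y^1)-g_i(y^0)$. Then $\zeta$ has mean zero. Let $\sigma^2$ be its asymptotic variance, and define
$$b_\pm=\max_k\frac{u_k^\pm}{d_k},\qquad b=b_++b_- .$$

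**Theorem 3.** In a critical system satisfying (A1) and (A2), we have $c/\delta\le D^*(\delta)\le C/\delta$ for small $\delta$. If moreover $\mathcal Y$ is the segment with endpoints $y^0$ and $y^1$, then
$$\lim_{\delta\to0}\delta\,D^*(\delta)=\frac{\sigma^2}{4b}.$$

*Proof:* See Appendix C. ∎

By Theorems 1 and 3, the optimal delay in our model is bounded, of order $\ln(1/\delta)$, or of order $1/\delta$. No other order of growth occurs.

## V. Explicit Results for the Single Link

In the model of [1], a batch of $A$ packets arrives with probability $\alpha$ in each timeslot. Sending $s\le S$ packets costs $P_s$, where $S\ge A$. We take $K=1$, $\lambda=\alpha A$ and $d=1/\lambda$. The delay as counted in [1] is then $D+1$. A buffer of size $Q$ corresponds to the extra constraint $x\le Q-A$.

**Corollary 1.** Let $0<\alpha<1$, let $P_s$ be increasing and strictly convex, and let the buffer be unlimited. Put $s_0=\lfloor\lambda\rfloor$.

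1) If $\lambda<1$, then $D^*(\delta)$ is bounded.

2) If $\lambda>1$ is not an integer, then
$$D^*(\delta)=\frac{\ln(1/\delta)}{\lambda\theta}+O(1),$$
where $\theta$ is the positive root of $\alpha e^{-\theta(A-s_0)}+(1-\alpha)e^{\theta s_0}=1$. The same formula holds for every buffer size $Q\ge C\ln(1/\delta)$.

3) If $\lambda$ is an integer, then
$$D^*(\delta)\sim\frac{(1-\alpha)A\,(P_{\lambda+1}-2P_\lambda+P_{\lambda-1})}{4\delta}.$$

*Proof:* For integer $\lambda$, we have $\mathcal Y=[P_\lambda-P_{\lambda-1},\,P_{\lambda+1}-P_\lambda]$ and $\zeta_i=u(a_i-\lambda)$. The system is critical, with $\sigma^2=u^2\alpha(1-\alpha)A^2$ and $b=u\lambda$. Theorem 3 gives part 3.

Otherwise the multiplier is unique, and the efficient actions are $s_0$ and $s_0+1$. Theorem 1 gives part 1 and the lower bound in part 2. A buffer constraint cannot decrease the optimal delay.

For the upper bound, fix an integer $T\le Q-A$. Send $s_0$ packets when the queue holds at most $T+s_0$, and send $s_0+1$ otherwise. Modify this choice only as needed to keep $0\le x\le Q-A$. Then
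$$T-x[n]\le(T-x[n-1]+s_0-a_{i[n]})^+,$$
$$x[n]-T\le(x[n-1]-T+a_{i[n]}-s_0-1)^+ .$$
A reflected random walk with negative drift and $\mathrm Ee^{\theta\cdot\text{increment}}\le1$ has limiting tail at most $e^{-\theta j}$ [15]. So, as $n\to\infty$, the tails of $T-x[n]$ and $x[n]-T$ are at most $e^{-\theta j}$ and $e^{-cj}$, respectively.

An inefficient action requires $x[n-1]<s_0$ or $x[n-1]>Q-2A$. By (3), the excess power is at most $Ce^{-\theta T}+Ce^{-c(Q-T)}$, while $\langle x\rangle\le T+C$. Choosing $T=\lceil\theta^{-1}\ln(2C/\delta)\rceil$ finishes the proof. ∎

In part 2 the leading constant does not depend on the power table. Consider the M-PSK example of [1], where $A=3$. At $\alpha=0.4$ we get $e^\theta=(1+\sqrt7)/3$, so the delay grows asymptotically by about $2.96$ timeslots per halving of the excess power. At $\alpha=0.5$ we get $e^\theta=(1+\sqrt5)/2$, and the rate is about $0.96$ timeslots per halving. At $\alpha=0.3$ the delay stays bounded.

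## VI. Conclusion

For networks with finitely many actions and unlimited buffers that satisfy (A1) and (A2), we have classified the growth of the optimal delay near minimum power. Whenever that growth is logarithmic, its constant is the value of (5). A rule that plans only $O(\ln\ln(1/\delta))$ timeslots ahead attains it. For critical systems whose multiplier set is not a bounded segment, we have determined the order $1/\delta$ but not the constant.

## Appendix A: Proof of Lemma 1

**Part I. A cleanup procedure**

Schedule actions by the rule in (A2), and let an integer vector $U\ge0$ evolve by $U\leftarrow\max\{U+\xi,G\mathbf 1\}$. Choose $N$ so that, from every state, each coordinate of the sum of $N$ increments has mean at most $-1$. A coordinate above $(N+1)G$ is not reflected during these $N$ timeslots. Hence the $N$-slot drift of $\sum_kU_k^2$ is at most $-2|U|+C$.

It follows that $\langle|U|\rangle<\infty$. By (1), the truncated rule has finite delay.

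Stopping the same drift inequality shows that, from any start, $U$ reaches a fixed set $\{|U|\le C_0\}$ with finite expected total of $1+|U|$. Put $B=C_0+G|\mathcal I|$. During the next $|\mathcal I|$ timeslots we have $U\le B\mathbf 1$, and the chain visits any prescribed state with probability at least $c$. After a failure we repeat the attempt, each time starting in a fixed finite set.

Thus, from $U=(B+2G)\mathbf 1$ and any state $i$, the process reaches $\{U\le B\mathbf 1,\ \text{state }i\}$ with expected total of $1+|U|$ at most $C$. We call this excursion a cleanup.

**Part II. Following the virtual scheme**

Execute the virtual actions with truncation, maintaining the bound $x\le\tilde x^++B\mathbf 1$. If $I[n]=0$, then (1) preserves this bound. If $I[n]=1$, it gives $x\le\tilde x^++(B+2G)\mathbf 1$ after the timeslot. In that case, pause the virtual scheme and perform a cleanup.

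By (1), $x\le\tilde x^++U$ throughout the cleanup, so the bound is restored at its end. The cleanup ends in the state in which it began. By the strong Markov property, the states seen by the virtual scheme have the original law.

A cleanup has conditional expected total power at most $C$, and conditional expected total weighted backlog at most $C(1+|\tilde x^+|)$. The first $N$ real timeslots are contained in the first $N$ virtual timeslots and their cleanups. All costs are nonnegative, so the lemma follows. ∎

## Appendix B: Proof of Theorem 2

Always sending as much as allowed verifies (A2). The total arrival rate is $8/7$, of which $3/7$ can be served at power $1$. Hence the efficient actions are the non-idle actions in states 1, 2 and 3, and all four actions in state 0. The latter show that $\bar h(w)=0$ only at $w=0$, so the system is regular.

We have $\mathcal V_+=\{\mathbf e_1,\mathbf e_2,(\tfrac12,\tfrac12)\}$. The equations for the exponents of $\mathbf e_k$ and of $(\tfrac12,\tfrac12)$ are
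$$4e^{-\theta}+e^\theta+2=7,\qquad 4e^{-\theta}+3e^{\theta/2}=7 .$$
Both have positive root $\ln4$. Thus $\Gamma=2/\ln4=1/\ln2$.

Write $m=x_1+x_2$, $\gamma=|x_1-x_2|$ and $H=m-2\gamma$, and define
$$F(x)=4^{-x_1}+4^{-x_2}+\tfrac18H^+2^{-m}=2^{-m}\big(2^\gamma+2^{-\gamma}+\tfrac18H^+\big).$$
We check the conditions of Lemma 3.

First, $F$ is nonincreasing in each coordinate. Raising $x_k$ by one can increase the third term only if queue $k$ is the shorter one. The increase is then at most $\frac3{16}2^{-m}$, while $4^{-x_k}$ falls by at least $\frac34 2^{-m}$. In (a) we may therefore assume that nothing is sent in state 0.

Suppose queue $k$ is served in state 3. The expected increase of $4^{-x_1}+4^{-x_2}$ is $\frac37 4^{-x_k}$. The expected new value of $H^+2^{-m}$ is $2^{-m}$ times the mean of the new $H^+$ under the state probabilities $(1,2,2,2)/7$. Under these probabilities, $m$ has mean increment $-4/7$. There are two cases.

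- If queue $k$ is strictly longer, $\gamma$ has mean increment $-2/7$, so $H$ has mean increment zero. By Jensen's inequality, the third term of $F$ does not decrease in expectation.
- Otherwise $\gamma$ has mean increment at most $6/7$, so $H$ has mean increment at least $-16/7$. The third term loses at most $\frac27 2^{-m}$ in expectation, which is less than $\frac37 4^{-x_k}$.

This proves (a). State 1 followed by state 2 lowers both $m$ and $H$ by 2 and leaves $\gamma$ unchanged. This at least doubles $F$, which proves (b).

Finally, $F\ge(1+m/8)2^{-m}$, and the right side decreases in $m\ge0$. Lemma 3 gives
$$\langle\mathbb 1\{m\le j\}\rangle\le C\delta\,\frac{2^j}{j+8}.$$
The sum of these bounds over $1\le j\le\log_2(1/\delta)+\log_2\log_2(1/\delta)$ is at most $C$. Since $D=\langle m\rangle$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

**Part I. An averaging identity**

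Fix distinct $y^0,y^1\in\mathcal Y$, and put $\kappa=u\cdot\xi-\zeta_i=r_{y^1}-r_{y^0}$. At their midpoint $y$,
$$r_y=\tfrac12(r_{y^0}+r_{y^1})\ge\tfrac12|\kappa|.\tag{14}$$
Let $W[n]$ have increments $u\cdot\xi=\zeta+\kappa$. Let $f''$ be bounded and Lipschitz, and suppose $\mathrm E|f(W[N]+\chi_{i[N]})|=o(N)$. We claim that
$$\Big|\Big\langle\frac{\sigma^2}2f''(W[n-1])+f'(W[n-1])\kappa[n]\Big\rangle_N\Big|\le C\big(\mathrm{Lip}(f'')+\|f''\|_\infty\langle|\kappa|\rangle_N\big)+o(1).\tag{15}$$

Indeed, $\bar W=W+\chi_i$ has increments $\mu+\kappa$ by (13). By Taylor's formula, the increment of $f(\bar W)$ is
$$f'(\bar W)(\mu+\kappa)+\tfrac12f''(\bar W)\mu^2+O\big(\mathrm{Lip}(f'')+\|f''\|_\infty|\kappa|\big),$$
where $\bar W$ is evaluated at $n-1$. The term $f'(\bar W)\mu$ has mean zero.

A second Poisson equation writes $\mathrm E_{n-1}\mu[n]^2-\sigma^2$ as $\mathrm E_{n-1}(\hat\chi_{i[n-1]}-\hat\chi_{i[n]})$. Summation by parts therefore replaces $\mu^2$ by $\sigma^2$, with average error $O(\mathrm{Lip}(f''))+o(1)$. Replacing $\bar W$ by $W$ in the remaining terms causes errors of the size allowed in (15). Telescoping proves the claim.

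**Part II. The lower bound**

Suppose $\sigma^2>0$, and take a policy with finite delay and $P\le P_{\min}+\delta$. By (3) and (14), $\langle|\kappa|\rangle\le2\delta$. Fix $\epsilon>0$, put $b_\epsilon=b+2\epsilon$ and $W=u\cdot x$, and note that
$$d\cdot x\ge H_\epsilon(W):=\frac{W^+}{b_++\epsilon}+\frac{W^-}{b_-+\epsilon}.$$
For $t>0$ take $f''=(t-H_\epsilon)^+$. Its integral is $b_\epsilon t^2/2$, so we may arrange $|f'|\le b_\epsilon t^2/4$. Then (15) gives
$$\frac{\sigma^2}2(t-D)\le\frac{b_\epsilon t^2\delta}2+C_\epsilon(1+t\delta),$$
where $C_\epsilon$ may depend on $\epsilon$. Choosing $t=\sigma^2/(2b_\epsilon\delta)$ yields $D\ge\sigma^2/(4b_\epsilon\delta)-C_\epsilon$. Hence $\liminf_{\delta\to0}\delta D^*(\delta)\ge\sigma^2/(4b)$.

A critical system has a vector $w$ with $\bar h(w)=0$ and a nonzero cycle sum of $h_i(w)$. By Lemma 2, the pair $y^*$, $y^*+\epsilon w$ lies in $\mathcal Y$ for small $\epsilon$ and has $\sigma^2>0$. Thus $D^*(\delta)\ge c/\delta$ in every critical system.

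**Part III. The general upper bound**

This order is known [5], and we include a short proof. Use the rule in (A2) with probability $c\delta$, and otherwise draw $s$ with probability $f^*_{i,s}/\pi_i$. After truncation, the power is at most $P_{\min}+\delta$.

By the Poisson equation, the partial sums of each $\xi_k$ consist of a martingale with bounded increments $\mu_k[n]$, a bounded term, and a drift of at most $-c\delta$ per timeslot. By (1), $x_k[n]\le C+Y[n]$, where
$$Y[n]=(Y[n-1]+\mu_k[n]-c\delta)^+,\qquad Y[0]=0 .$$
Squaring and averaging gives $\langle Y\rangle\le C/\delta$.

**Part IV. The sharp upper bound**

Let $\mathcal Y$ be the segment from $y^0$ to $y^1$. By Lemma 2, $\bar h(w)>0$ unless $w$ is a multiple of $u$. Efficient actions have $\kappa=0$, so $h_i(\pm u)=\pm\zeta_i$. Criticality therefore implies $\sigma^2>0$.

Some state-action pair has $r_{y^0}=0<r_{y^1}$, since otherwise $y^0-\epsilon u$ would be optimal for small $\epsilon$. Fix such a pair and call it the upward push. Similarly fix a downward push, with $r_{y^1}=0<r_{y^0}$. Both give equality in (14).

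Let $t$ be large, and put $\mathcal T=[-b_-t,b_+t]$. For $\omega\in\mathcal T$ define $X(\omega)=(\omega/u_k)\mathbf e_k$, where $k$ is a fixed index attaining $b_+$ if $\omega>0$ and attaining $b_-$ if $\omega<0$. Set $X(0)=0$, and extend $X$ by its endpoint values outside $\mathcal T$. Then $X\ge0$ is Lipschitz uniformly in $t$, and $u\cdot X(\omega)=\omega$ on $\mathcal T$. The mean of $d\cdot X$ over $\mathcal T$ is $t/2$.

Start a virtual scheme at $\tilde x[0]=\sqrt t\,\mathbf 1$. Put $\Delta=\tilde x-\tilde x[0]$ and $W=u\cdot\Delta$. Let $Z$ be the projection of $\Delta-X(W)$ orthogonal to $u$. The scheme acts as follows.

- If $W$ is outside $\mathcal T$ and the state permits the inward push, use that push with a small fixed probability $\epsilon$.
- In all other cases, use an efficient action minimizing $Z\cdot\xi$.

We need the following consequence of Hajek's theorem [16]. Suppose a nonnegative process starts at zero, has bounded increments, and has conditional $N$-slot drift at most $-1$ above a fixed level. Then it has an exponential tail, uniformly in time, with constants depending only on these data.

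Far outside $\mathcal T$, the $N$-slot drift of $\mathrm{dist}(W,\mathcal T)$ is at most $-c\epsilon N+C$. For the Euclidean norm of $Z$,
$$\mathrm E_n\|Z[n+N]\|-\|Z[n]\|\le-cN+C\Big(\sqrt N+\epsilon N+\frac{N^2}{\|Z[n]\|}\Big).$$
To verify this, linearize the norm at $\hat Z=Z[n]/\|Z[n]\|$. In timeslots without a push, $\hat Z\cdot\xi\le-h_i(-\hat Z)+CN/\|Z[n]\|$. Also $\bar h(-\hat Z)\ge c$ by compactness. The expected number of pushes is at most $\epsilon N$. By (13), the expected displacement of $X(W)$ is at most $C(\sqrt N+\epsilon N)$.

Choose $\epsilon$ small and then $N$ large. Hajek's theorem applies to both $\mathrm{dist}(W,\mathcal T)$ and $\|Z\|$. Hence $|\Delta-X(W)|$ has an exponential tail uniformly in $n$ and $t$. In particular, $\langle I\rangle\le Ce^{-c\sqrt t}$.

Apply (15) with $f''=1$ and with $f'$ vanishing at the midpoint of $\mathcal T$. Pushes occur only outside $\mathcal T$ and point inward, so $f'\kappa\le-\frac{bt}2|\kappa|$. This gives
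$$\langle|\kappa|\rangle\le\frac{\sigma^2}{bt-C}.$$

Apply (15) again with $f''=d\cdot X-t/2$ and with $f'$ vanishing at both ends of $\mathcal T$. Now $|f'\kappa|\le t\,\mathrm{dist}(W,\mathcal T)\,|\kappa|$. Splitting according to whether the distance exceeds $\sqrt t$ shows that its average is $O(\sqrt t)$. Hence $\langle d\cdot X(W)\rangle=t/2+O(\sqrt t)$.

By (3), (14) and Lemma 1, there is a policy with
$$P\le P_{\min}+(1+o(1))\frac{\sigma^2}{2bt},\qquad D\le\frac t2+O(\sqrt t).$$
Taking $t=(1+o(1))\sigma^2/(2b\delta)$ completes the proof. ∎

## References

[1] X. Chen, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal buffer-aware scheduling with adaptive transmission," arXiv:1609.03260, 2016.

[2] X. Chen, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal probabilistic scheduling with arbitrary arrival and adaptive transmission," arXiv:1702.08052, 2017.

[3] X. Zhao, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal and energy-efficient communications with Markovian arrivals," arXiv:1908.11797, 2019.

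[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[5] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Inf. Theory*, 2006.

[6] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[7] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, 2011.

[8] L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari, "LIFO-backpressure achieves near-optimal utility-delay tradeoff," *IEEE/ACM Trans. Netw.*, 2013.

[9] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[10] A. L. Stolyar, "Large deviations of queues sharing a randomly time-varying server," *Queueing Systems*, 2008.

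[11] V. J. Venkataramanan and X. Lin, "On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions," *IEEE Trans. Inf. Theory*, 2013.

[12] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

[13] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956.

[14] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, 1961.

[15] J. F. C. Kingman, "Inequalities in the theory of queues," *J. Roy. Statist. Soc. B*, 1970.

[16] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.
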